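# Hyperbolic wavelet deconvolution with mixed norms: an entropy formula for the minimax rate and its undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate function that may be dense in some variables and sparse in others is estimated from a noisy convolution. Its class is defined by finitely many smoothness conditions in mixed Lebesgue norms and is assumed to have some positive smoothness in the norm of the loss. For regular-smooth product kernels, direct observation included, and every $L^p$-risk with $1\le p<\infty$, the minimax rate is $\varepsilon^{\rho+o(1)}$, where $\rho$ is the value of a linear program over the closed cone of Shannon entropy vectors. Hyperbolic wavelet thresholding is minimax up to a logarithmic factor. For $p>1$ the whole entropy cone can be recovered from $\rho$. Combined with recent results on that cone, this shows that $\rho$ is a semialgebraic function of the parameters exactly in dimensions at most three, and that no algorithm decides whether a given class has the classical nonparametric exponent. When all conditions share one order of integration and the program is non-degenerate, the exact rate is found and is attained adaptively.

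## 1. Introduction

The problem studied here is the recovery of a function $f$ on the torus $\mathbb T^m=[0,1)^m$ from

$$dY(x)=g*f(x)\,dx+\varepsilon\,dB(x),\tag{1}$$

where $g$ is a known kernel, $B$ is a Brownian sheet and $\varepsilon\to0$.

Wishart [20] treated (1) by hyperbolic wavelet thresholding. For regular-smooth kernels his analysis is confined to $L^p$-risks with $p\le2$, because the basis lacks the Temlyakov property. He left open the case of a function that is dense in some variables and sparse in others, and identified the missing ingredient as a finer embedding theory for anisotropic Besov spaces.

Such functions are described by mixed norms, in which each variable has its own integrability exponent [3, 5]. The order of integration matters, and it may depend on the direction of smoothness. For example, bounding the variation of all horizontal and all vertical sections of an image uses two opposite orders. Norms of this kind also underlie the Gagliardo–Sobolev inequality [11].

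The existing minimax theory measures each smoothness condition in an ordinary Lebesgue norm. For direct observation it is due to Kerkyacharian, Lepski and Picard [13] and Lepski [14], and for density deconvolution see [9, 19, 15]. Hyperbolic wavelets are used in [18, 4], and a two-level sparsity constraint in a sequence model is studied in [16]. In the anisotropic theory the exponent of the rate is given by a short list of rational formulae, separated by elbows.

This paper determines the exponent for arbitrary mixed norms and shows that in general no such list exists. The kernel is regular-smooth throughout, and the class has positive smoothness in $L^p$ (Assumption A).

* **Theorem 1** gives the exponent, for all $1\le p<\infty$, as the value of a linear program over the entropy cone of $m$ random variables.
* **Theorem 2** is a converse for $p>1$. Membership of any polymatroid in the cone, and validity of any linear information inequality, are equivalent to statements about minimax rates. With [21, 24, 25], it follows that the exponent is not semialgebraic from dimension four onwards and that its exact value is undecidable. This holds already for direct observation, $L^2$-risk and Hölder continuous functions.
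* **Theorem 3** gives rates up to constants when there is one order of integration and the program is non-degenerate. A logarithmic factor occurs exactly when the variable integrated first is sparse.

Several of the tools are borrowed. The passage from norms to entropies is the Gibbs variational principle, used for Brascamp–Lieb inequalities in [7]. Realising entropy vectors by type classes goes back to Chan and Yeung (see [8]), and related programs bound the size of database joins [1]. The comparison with hyperrectangles follows [10], and the penalty in Section 3 is modelled on [2, 6]. The undecidability and non-semialgebraicity of the entropy cone are quoted, not proved. The contribution is the link between that cone and minimax risk, in both directions, together with the exact rates.

### 1.1. Outline of the article

Section 2 introduces the kernels, the basis, the function classes and the entropy cone. Section 3 defines two estimators. Section 4 states the results and Section 5 concludes. The proofs are in Section 6, which ends with four auxiliary lemmas.

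## 2. Preliminaries

### 2.1. Notation

Write $[m]=\{1,\dots,m\}$, $|j|=\sum_k j_k$ for $j\ge0$, and $\#E$ for cardinality. The symbol $\log$ has base 2, and $L=\log(1/\varepsilon)$. Positive constants $C,C_0,c_0,c_1,\dots$ may depend on $p$, the kernel and the class, but not on $\varepsilon$, $j$ or $f$. Statements involving $\varepsilon$ hold for all small $\varepsilon$. For a class $\mathcal F$ and $1\le p<\infty$, put

$$R_\varepsilon(\hat f)=\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p},\qquad R^*_\varepsilon=\inf_{\hat f}R_\varepsilon(\hat f).$$

### 2.2. Convolution type

The kernel is real and regular-smooth, meaning that its Fourier coefficients satisfy

$$|g_\omega|\asymp\prod_{k=1}^m(1+\omega_k^2)^{-\nu_k/2},\qquad \nu_k\ge0.\tag{2}$$

Direct observation is the case $g_\omega\equiv1$. Set $a_k=\nu_k+1/2$.

### 2.3. Hyperbolic wavelet basis

Let $\psi_{j,\lambda}$, for $j\ge0$ and $0\le\lambda<2^j$, be the periodised Meyer wavelets [12]. Their Fourier coefficients vanish outside $2^j/3\le|\omega|\le2^{j+2}/3$. The constant function is given a level of its own, whose numerical value is also $0$. Tensor products form the hyperbolic basis. It splits into *blocks* indexed by $j=(j_1,\dots,j_m)$, and each numerical value of $j$ occurs at most $2^m$ times.

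The locations $\lambda\in\mathbb K_j$ of a block are identified with the $2^{|j|}$ dyadic cells of side lengths $2^{-j_k}$. An array $c$ on $\mathbb K_j$ is identified with the corresponding step function on $\mathbb T^m$, and its norms are those of that function. Define

$$c_j(f)(\lambda)=2^{|j|/2}\langle f,\psi_{j,\lambda}\rangle,\qquad W_jc=2^{-|j|/2}\sum_{\lambda\in\mathbb K_j}c(\lambda)\psi_{j,\lambda}.$$

### 2.4. Besov–Nikol'skii classes with mixed norms

A *mixed norm* $X$ is specified by exponents $\pi_1,\dots,\pi_m\in[1,\infty]$ and an ordering of the variables. One takes the $L^{\pi_k}$ norm in $x_k$, one variable after another, in that order. Let $O_k$ be the set of variables treated after $x_k$.

**Definition 1.** Let $s\in[0,\infty)^m$, fix an integer $r>\max_k s_k$, and let $\Delta^r_{k,u}$ be the $r$th difference of step $u$ in $x_k$. The ball $H^s_X$ consists of the functions $f$ such that

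$$\Big\|\prod_{k\in T}\Delta^r_{k,u_k}f\Big\|_X\le\prod_{k\in T}|u_k|^{s_k}\qquad\text{for all }T\subset\{k:s_k>0\},\ u\in\mathbb R^m.$$

The classes considered are the finite intersections $\mathcal F=\bigcap_\alpha H^{s^\alpha}_{X_\alpha}$.

The *anisotropic class* has one condition in each direction: smoothness $s_i>0$ in $x_i$, measured in a mixed norm $X_i$. Definition 1 also covers dominating mixed smoothness and, with $s=0$, bounds such as $\|f\|_\infty\le1$.

### 2.5. The entropy cone

A random vector $Z=(Z_1,\dots,Z_m)$ with finitely many values has the entropy function $h(S)=H(Z_k:k\in S)$, $S\subset[m]$. Let $\overline\Gamma_m$ be the closure of the set of all such functions. Its elements are *polymatroids*: they are monotone, submodular and vanish at $\emptyset$.

A linear form $\ell(h)=\sum_{S\neq\emptyset}b_Sh(S)$ is *valid* if $\ell\ge0$ on $\overline\Gamma_m$. It is *balanced* if $r_k:=\sum_{S\ni k}b_S=0$ for all $k$. The following results are used.

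* **(E1)** $\overline\Gamma_m$ is a convex cone. For $m\le3$ it is the polyhedral cone of all polymatroids [22].
* **(E2)** A form $\ell$ is valid if and only if all $r_k\ge0$ and the balanced form $\ell(h)-\sum_kr_k\{h([m])-h([m]\setminus\{k\})\}$ is valid [8].
* **(E3)** $\overline\Gamma_4$ is not semialgebraic [24]. (That it is not polyhedral is due to Matúš [17].)
* **(E4)** No algorithm decides, given $m$ and an integer vector $h$, whether $h\in\overline\Gamma_m$ [21].
* **(E5)** There is an $n_0$ such that no algorithm decides the validity of integer linear forms in $n_0$ variables [25].

Statements (E3)–(E5) come from recent preprints and are used only in Corollary 2.

Call $(j,h)\in[0,\infty)^m\times\overline\Gamma_m$ *admissible* if $h(\{k\})\le j_k$ for all $k$. Define the deficiencies

$$d(S)=\sum_{k\in S}j_k-h(S),\qquad d(k\mid O)=d(O\cup\{k\})-d(O)\in[0,j_k],$$

and for a mixed norm $X$ put

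$$D_X=\sum_{k=1}^m\frac{d(k\mid O_k)}{\pi_k}.$$

The deficiencies add up along any order. In particular, $D_{L^p}=d([m])/p$.

Let $\mathcal C$ be the cone of triples $(t,j,h)$ with $t\in\mathbb R$, $(j,h)$ admissible, and

$$\langle s^\alpha,j\rangle\le t+D_{X_\alpha}\quad\text{for all }\alpha.\tag{3}$$

On $\mathcal C$ consider the linear functionals

$$\Phi=t+d([m])/p,\qquad \Psi=t+\langle a,j\rangle .$$

Informally, a triple describes coefficients of size $2^{-t}$ in block $j$, placed on a set whose projections have $2^{h(S)}$ points. Condition (3) says that they fit in the class, $2^{-\Phi}$ is their $L^p$ norm, and $\Psi\ge L$ says that they lie below the noise.

**Assumption A.** There is a $\kappa>0$ such that $\Phi\ge\kappa|j|$ on $\mathcal C$.

This guarantees that the blocks of $f\in\mathcal F$ decay geometrically in $L^p$. It is the analogue of the univariate condition $s>(1/\pi-1/p)_+$. For the anisotropic class, with $\pi_{ik}$ the exponents of $X_i$, it holds whenever

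$$\sum_ks_k^{-1}\max_i(1/\pi_{ik}-1/p)_+<1.\tag{4}$$

Indeed, (3) gives $\max_is_ij_i\le\Phi+\sum_kj_k\max_i(1/\pi_{ik}-1/p)_+$.

## 3. Estimation

Let $y_\omega$ be the Fourier coefficients of the data and $\psi_{j,\lambda,\omega}$ those of $\psi_{j,\lambda}$. Put

$$\hat c_j(\lambda)=2^{|j|/2}\sum_\omega y_\omega\overline{\psi_{j,\lambda,\omega}}/g_\omega=c_j(f)(\lambda)+\zeta_j(\lambda).$$

The array $\zeta_j$ is centred Gaussian. By Parseval's identity its covariance matrix is at most $\sigma_j^2I$, where

$$\sigma_j=\varepsilon2^{|j|/2}\max_\omega|g_\omega|^{-1}\asymp\varepsilon2^{\langle a,j\rangle}$$

and the maximum is over the frequencies of the block. Set $L_j=L+|j|$ and fix $\delta>0$ with $\delta^2\ge16p(1+\max_ka_k)$. Both estimators have the form

$$\sum_{|j|\le L^2}W_j\big(\hat c_j\mathbb 1_{\hat E_j}\big),$$

and neither depends on the class.

### 3.1. Hard thresholding

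The estimator $\hat f_H$ uses $\hat E_j=\{\lambda:|\hat c_j(\lambda)|>T_j\}$, where $T_j=\delta\sigma_j\sqrt{L_j}$.

### 3.2. Row-wise penalisation

A *row* in direction $i$ is a line of $\mathbb K_j$ parallel to the $i$th axis. It has $n=2^{j_i}$ points. For such a row define

$$\tau(l)^2=\ln(en/l)+L_j/l,\qquad P(q)=\sum_{l=1}^q\tau(l)^p .$$

For $E\subset\mathbb K_j$, let

$$\operatorname{pen}_j(E)=(4\delta\sigma_j)^p\min_i\sum_{\text{rows in direction }i}P\big(\#(E\cap\text{row})\big).$$

The estimator $\hat f_P$ uses a minimiser $\hat E_j$ of $\sum_{\lambda\notin E}|\hat c_j(\lambda)|^p+\operatorname{pen}_j(E)$. This can be found by sorting the rows.

## 4. Convergence results

**Theorem 1.** *Let $1\le p<\infty$, let $g$ satisfy (2), and let $\mathcal F$ satisfy Assumption A. Define*

$$\rho=\min\{\Phi:(t,j,h)\in\mathcal C,\ \Psi\ge1\}.\tag{5}$$

*The minimum is attained, $0<\rho\le1$, and*

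$$R^*_\varepsilon=\varepsilon^{\rho+o(1)},\qquad R_\varepsilon(\hat f_H)\le CL^{m+1/2}\min\{R^*_\varepsilon,\varepsilon^\rho\}.$$

The dense phase is described by a single information inequality.

**Corollary 1.** *For an anisotropic class satisfying Assumption A, put*

$$\rho_d=\Big(1+\sum_ia_i/s_i\Big)^{-1},\qquad\theta_i=\rho_da_i/s_i.$$

*Then $\rho\le\rho_d$, with equality if and only if*

$$\sum_i\theta_iD_{X_i}\le d([m])/p\quad\text{for all admissible }(j,h).\tag{6}$$

**Remark 1.** If $X_i=L^{\pi_i}$, then (6) reads $\sum_i\theta_i/\pi_i\le1/p$. For $\nu=0$ this is the closure of the dense zone of [14].

**Remark 2.** The dense exponent printed in [20, Theorem 1] involves the harmonic mean of the $a_i$, and it is too large in general. For $m=2$, $s_1=s_2=s$ and $\nu=(0,2)$ it equals $s/(s+5/3)$. However, functions of $x_2$ alone force $\rho\le s/(s+5/2)$, for anisotropic and for dominating mixed smoothness. The lower bound uses a single block, so the third Besov index does not affect it.

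**Remark 3.** New phases appear already for $m=2$. Let $s_1=s_2=s>1$ and $a_1=a_2=a$, and let $X_i$ be the $L^1$ norm in $x_i$ followed by the supremum in the other variable. Then

$$\rho=\min\Big\{\frac{s}{s+2a},\ \frac{s-1+1/p}{s-1+2a}\Big\}.$$

To see this, put $w=\max\{d(1\mid2),d(2\mid1)\}\le d([2])$. By (3), $0\le w\le t/(s-1)$. For $\varrho>0$,

$$\Phi-\varrho\Psi\ge(1-\varrho)t+w/p-2\varrho a(t+w)/s,$$

and it suffices to check the two extreme values of $w$. The first exponent is attained by independent $Z_1,Z_2$. The second is attained by $Z_1=Z_2$, that is, by coefficients along a diagonal.

The next theorem shows that the cone in (5) cannot be replaced by anything simpler.

**Theorem 2.** *Let $1<p<\infty$. Every class constructed below satisfies Assumption A and is bounded in a Hölder space.*

*(a) Fix $m$, $\nu$ and $J\ge1$ with $J(p-1)|a|>m+1$. Let $h_0$ be a polymatroid on $[m]$ with all $h_0(\{k\})\le1$. There is an explicit class $\mathcal F(h_0)$ for which*

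$$\rho\ge\frac{1+\{m-h_0([m])\}/p}{1+J|a|},\qquad\text{with equality if and only if }h_0\in\overline\Gamma_m .$$

*Its mixed norms do not depend on $h_0$ and have exponents $1$ and $\infty$ only. Its smoothness indices are affine functions of $h_0$.*

*(b) Fix $s>0$, an integer $n\ge1$, and a common value $a\ge1/2$ of the $a_k$. Let $m=n+N$, where $N\ge2^n-1$ and $(p-1)N>n+s/a$. For every balanced form $\ell$ in $n$ variables there are explicit mixed norms $X_1,\dots,X_m$ such that the anisotropic class with $s_1=\dots=s_m=s$ has*

$$\rho=\frac{s}{s+ma}\quad\text{if }\ell\text{ is valid},\qquad\rho<\frac s{s+ma}\quad\text{otherwise.}$$

In the direct model, $s/(s+ma)=2s/(2s+m)$ is the classical exponent of nonparametric regression.

**Corollary 2.** *Fix rational numbers $p>1$ and $\nu_1=\dots=\nu_m=\nu\ge0$. All classes below are understood to satisfy Assumption A.*

1. *For $m\le3$, (5) is a finite linear program and $\rho$ is a semialgebraic function of the smoothness indices and the reciprocal exponents. For each $m\ge4$ there is a fixed system of mixed norms for which $\rho$ is not a semialgebraic function of the smoothness indices.*
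2. *No algorithm decides, given $m$, a class with rational smoothness indices and exponents in $\{1,\infty\}$, and a rational number $\varrho$, whether $\rho=\varrho$.*
3. *For each rational $s>0$ there is a fixed dimension $m$ with the following property. No algorithm decides, given mixed norms $X_1,\dots,X_m$ with rational or infinite exponents, whether the anisotropic class with smoothness $s$ in every direction has $\rho=s/(s+m(\nu+1/2))$.*

**Remark 4.** Take direct observation, $p=2$, $s=2$, $n=4$ and $m=19$. For $\ell$ take the Zhang–Yeung inequality [23], which is balanced and valid but does not follow from the polymatroid axioms. The resulting class has the classical exponent $4/23$, and this fact is equivalent to their inequality.

Suppose now that all the $X_\alpha$ integrate in the order $x_1,\dots,x_m$, with $x_1$ first, and have exponents $\pi_{\alpha k}$. Only the numbers $d_k=d(k\mid\{k+1,\dots,m\})$ then enter (5). Independent variables realise every $0\le d\le j$, so (5) becomes

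$$\min\Big\{t+|d|/p:\ 0\le d\le j,\quad\langle s^\alpha,j\rangle\le t+\sum_k\frac{d_k}{\pi_{\alpha k}}\ \text{ for all }\alpha,\quad t+\langle a,j\rangle\ge1\Big\}.\tag{7}$$

**Theorem 3.** *Under the assumptions of Theorem 1, suppose that all the norms integrate in the order $x_1,\dots,x_m$. Suppose also that (7) has a unique solution $(t^*,j^*,d^*)$ and that $j_1^*>0$. Then*

$$R_\varepsilon^*\asymp R_\varepsilon(\hat f_P)\asymp\begin{cases}\varepsilon^\rho,&d_1^*=0,\\(\varepsilon\sqrt L)^\rho,&d_1^*>0.\end{cases}$$

**Corollary 3.** *Consider the anisotropic class in which every $X_i$ is the same mixed norm, with exponents $\pi_1,\dots,\pi_m$ and with $x_1$ integrated first. Assume (4). Then $\rho$ is the unique root in $(0,1)$ of*

$$\sum_{k=1}^m\frac1{s_k}\Big\{\rho a_k+\Big(\frac{1-\rho}{\pi_k}-\frac1p\Big)_+\Big\}=1-\rho.\tag{8}$$

*Suppose that no $\pi_k$ equals $p(1-\rho)$. Then $x_k$ is sparse ($d_k^*=j_k^*$) if $\pi_k<p(1-\rho)$, and dense ($d^*_k=0$) otherwise. The minimax rate is $\varepsilon^\rho$ if $x_1$ is dense and $(\varepsilon\sqrt L)^\rho$ if $x_1$ is sparse, and $\hat f_P$ attains it.*

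**Remark 5.** Corollary 3 answers the question of [20] for the mixed-norm spaces of [5]. Sparsity need not cost a logarithm: when $x_1$ is dense, the coefficients of a whole row share the cost of locating it. Changing the order of integration leaves $\rho$ unchanged but can create or remove the logarithm. The estimator $\hat f_P$ does not need to know the order.

## 5. Conclusions

For functions that are dense in some variables and sparse in others, the minimax exponent is determined by the joint entropies that a set of wavelet coefficients can have. With one order of integration only a chain of conditional entropies matters, and the answer is explicit. With several orders the whole entropy cone matters. One thresholding rule remains minimax up to a logarithmic factor for all these classes, although no algorithm determines their exponents exactly.

Three matters are not settled here. Corollary 2 concerns exact values and does not exclude numerical approximation of $\rho$. Outside Theorem 3, the $o(1)$ term in the lower bound is not quantified. Super-smooth kernels are not treated.

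## 6. Proofs

Lemmas 1–4 are stated and proved in Section 6.5.

### 6.1. Proof of Theorem 1

On $\mathcal C$ one has $\kappa|j|\le\Phi$, $-|j|\le t\le\Phi$ and $0\le h(S)\le|j|$. Hence the sublevel sets of $\Phi$ are compact, and $\Psi\le C\Phi$. The minimum in (5) is therefore attained and positive. The point $(1,0,0)$ gives $\rho\le1$.

Let $B_\varepsilon$ be the supremum of $\|c\|_p$ over all blocks $j$ and all arrays $c$ on $\mathbb K_j$ such that

$$\|c\|_{X_\alpha}\le2^{-\langle s^\alpha,j\rangle}\ \text{ for all }\alpha,\qquad|c|\le\varepsilon2^{\langle a,j\rangle}.\tag{9}$$

The block $j=0$ shows that $B_\varepsilon\ge\varepsilon$. Lemma 4, with $n=1$ and a small multiple of $c$, gives

$$R_\varepsilon^*\ge c_2B_\varepsilon.\tag{10}$$

*Upper bound for $B_\varepsilon$.* Let $c\ne0$ satisfy the first condition in (9). Choose $Z$ attaining the maximum in Lemma 2 for $X=L^p$. Let $h$ be its entropy function and put $t=-\mathbb E\log|c(Z)|$. Then $\|c\|_p=2^{-\Phi}$. Lemma 2, applied to $X_\alpha$ with the same $Z$, gives

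$$-t-D_{X_\alpha}\le\log\|c\|_{X_\alpha}\le-\langle s^\alpha,j\rangle .$$

Thus $(t,j,h)\in\mathcal C$. If the second condition in (9) also holds, then $\Psi\ge L$, and so $\Phi\ge\rho L$ by homogeneity. Hence $B_\varepsilon\le\varepsilon^\rho$.

Without the second condition, Assumption A and Lemma 1(ii) still give

$$\|c_j(f)\|_p\le C2^{-\kappa|j|},\qquad f\in\mathcal F.\tag{11}$$

By Lemma 1(i), the expansion $f=\sum_jW_jc_j(f)$ therefore converges absolutely in $L^p$.

If $|j|\le Ct$ on $\mathcal C$, then Assumption A holds. The same argument with $L^\infty$ in place of $L^p$ then shows that $\|c_j(f)\|_\infty$ decays geometrically in $|j|$, so $\mathcal F$ is bounded in a Hölder space.

*Lower bound for $B_\varepsilon$.* Fix $\gamma>0$. In a solution of (5), replace $h$ by a nearby entropy function, then increase $j$ and $t$ slightly. This gives a feasible point $(t,j,h)$ with $\Phi\le\rho+\gamma$ in which $h$ is an entropy function.

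Apply Lemma 3 with $N=\lfloor L\rfloor$. For a suitable $\eta_N=o(N)$, the array $2^{-Nt-\eta_N}\mathbb 1_{E_N}$ satisfies (9) in block $j^N$, because (3) holds and $\Psi\ge1$. Its $L^p$ norm is $2^{-N\Phi+o(N)}$. As $\gamma$ is arbitrary, $B_\varepsilon=\varepsilon^{\rho+o(1)}$.

*Risk of thresholding.* Write $c_j=c_j(f)$. Distinguishing whether $|\zeta_j|\le T_j/2$ gives, at each location,

$$|\hat c_j\mathbb 1_{\hat E_j}-c_j|\le2\min(|c_j|,T_j)+3|\zeta_j|\mathbb 1\{|\zeta_j|>T_j/2\}.$$

The last term has $p$th moment norm at most $C\sigma_j\exp\{-\delta^2L_j/(16p)\}\le C2^{-L_j}$, and these bounds sum to $O(\varepsilon)$. By (11), the norms $\|c_j\|_p$ with $|j|>2L/\kappa$ also sum to $O(\varepsilon)$. This includes the omitted blocks.

There are $O(L^m)$ remaining blocks. In each of them, $\min(|c_j|,T_j)/(C\sqrt L)$ satisfies (9), by Lemma 1(ii) and monotonicity of the norms. Lemma 1(i) and the triangle inequality yield

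$$R_\varepsilon(\hat f_H)\le CL^{m+1/2}B_\varepsilon+C\varepsilon\le CL^{m+1/2}B_\varepsilon .$$

Together with (10) and the bounds on $B_\varepsilon$, this proves the theorem. ∎

### 6.2. Proof of Corollary 1

Since $\sum_i\theta_i=1-\rho_d$, the constraints $s_ij_i\le t+D_{X_i}$ give

$$\Phi-\rho_d\Psi\ge d([m])/p-\sum_i\theta_iD_{X_i},\tag{12}$$

with equality when all of them are tight. The choice $j_i=t/s_i$, $h(S)=\sum_{k\in S}j_k$ shows that $\rho\le\rho_d$. If (6) holds, then (12) gives $\rho\ge\rho_d$.

Suppose that (6) fails at $(j,h)$. Take $t$ so large that $j_i':=(t+D_{X_i})/s_i\ge j_i$ for all $i$, and put

$$h'(S)=h(S)+\sum_{k\in S}(j_k'-j_k).$$

By (E1), the pair $(j',h')$ is admissible, and it has the same deficiencies as $(j,h)$. At $(t,j',h')$ all the constraints are tight, so $\Phi<\rho_d\Psi$. Hence $\rho<\rho_d$. ∎

### 6.3. Proofs of Theorem 2 and Corollary 2

*Part (a).* Put $d_0(S)=\#S-h_0(S)$ and $\bar d_0=d_0([m])$. Then $0\le d_0(S)\le\bar d_0\le m$. For every $S\subset[m]$ and every direction, impose two conditions:

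* smoothness $\{1+d_0(S)\}/J$, measured by the supremum over the variables outside $S$ followed by the $L^1$ norm over $S$;
* smoothness $\{1+\bar d_0-d_0(S)\}/J$, measured by the $L^1$ norm over the variables outside $S$ followed by the supremum over $S$.

These norms have $D=d(S)$ and $D=d([m])-d(S)$, respectively. With $\mu=\max_kj_k/J$, the constraints (3) are

$$\mu\{1+d_0(S)\}\le t+d(S),\qquad\mu\{1+\bar d_0-d_0(S)\}\le t+d([m])-d(S).\tag{13}$$

For $S=\emptyset$ they give $\mu\le t$ and $\mu(1+\bar d_0)\le t+d([m])$. In particular $|j|\le mJt$, which yields Assumption A and the Hölder bound.

At a feasible point $t>0$. With $x=\mu/t\in[0,1]$,

$$\frac\Phi\Psi\ge\frac{1-1/p+x(1+\bar d_0)/p}{1+J|a|x}.$$

The right-hand side is strictly decreasing in $x$, because $J(p-1)|a|>1+\bar d_0$. Its value at $x=1$ is the stated lower bound.

Suppose that a solution of (5) attains this bound. Then $\mu=t$, all $j_k=Jt$, and $d([m])=t\bar d_0$. The two inequalities in (13) now force $d(S)=t\,d_0(S)$ for every $S$. Hence

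$$h_1(S):=h_0(S)+(J-1)\#S=h(S)/t$$

belongs to $\overline\Gamma_m$. Balanced forms take the same value at $h_0$ and $h_1$, and $h_0$ is monotone. By (E2), every valid form is therefore nonnegative at $h_0$. Since $\overline\Gamma_m$ is a closed convex cone, $h_0\in\overline\Gamma_m$.

Conversely, if $h_0\in\overline\Gamma_m$, then the point $t=1$, $j_k=J$, $h=h_1$ lies in $\mathcal C$. After rescaling it attains the bound.

*Part (b).* Let $V=[n]$ and $\beta=(s+ma)/(pNa)$. The condition on $N$ gives $0<\beta<1$. Rescale $\ell$ so that all $|b_S|<\min(\beta,1-\beta)$.

For $i\in V$ take $X_i=L^\infty$. Assign the nonempty sets $S\subset V$ to distinct directions outside $V$. The norm of the direction assigned to $S$ is formed in three steps:

1. take the supremum over the variables outside $V$;
2. take the $L^{1/\beta}$ norm over $V\setminus S$;
3. take the $L^{1/(\beta+b_S)}$ norm over $S$.

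This norm has $D=\beta d(V)+b_Sd(S)$. Any remaining direction receives the same norm with $S=V$ and with $b_S$ replaced by $0$.

On $\mathcal C$ one has $sj_k\le t$ for $k\in V$, and every $D_{X_i}$ is at most $\sum_{k\in V}j_k$. So again $|j|\le Ct$.

All the $\theta_i$ equal $\theta=a/(s+ma)=1/(pN\beta)$. Since $\ell$ is balanced, $\sum_Sb_Sd(S)=-\ell(h|_V)$. Condition (6) therefore reads

$$\{d([m])-d(V)\}/p+\theta\,\ell(h|_V)\ge0 .$$

The first term is nonnegative, so (6) holds if $\ell$ is valid. If $\ell(h)<0$ for some $h\in\overline\Gamma_n$, take $j_k=h(\{k\})$ on $V$, and add constant variables with $j_k=0$ outside $V$. The first term then vanishes and (6) fails. Corollary 1 completes the proof. ∎

*Proof of Corollary 2.* For $m\le3$, use (E1) and the Tarski–Seidenberg theorem.

Suppose that $m\ge4$ and that $\rho$ is semialgebraic on the family $\mathcal F(h_0)$. By part (a), the set $\{h_0\in\overline\Gamma_m:h_0(\{k\})\le1\text{ for all }k\}$ is semialgebraic. So is the cone $\overline\Gamma_m$ that it generates, and so is the projection $\overline\Gamma_4$. This contradicts (E3).

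For the second statement, an integer vector that is not a polymatroid lies outside $\overline\Gamma_m$. Any other integer vector can be rescaled to satisfy the hypothesis of part (a). With $J$ an integer, all the data are rational and computable, so a decision procedure would contradict (E4).

For the third statement, (E2) reduces the validity of an integer form in $n_0$ variables to that of a computable balanced form. Apply part (b) with $n=n_0$ and a rational rescaling, and use (E5). ∎

### 6.4. Proofs of Theorem 3 and Corollary 3

Put $M=1$ if $d_1^*=0$ and $M=\sqrt L$ otherwise. Define $\Lambda$ by $2^{-\Lambda}=M\varepsilon$, so that $\Lambda\asymp L$. The claimed rate is $2^{-\rho\Lambda}$.

*Lower bound.* Let $(j,d)$ be the componentwise integer part of $\Lambda(j^*,d^*)$. For each $k\ge2$ choose $2^{j_k-d_k}$ indices in direction $k$. Over each point of the product of these index sets, divide the row in direction 1 into groups of $n=2^{d_1}$ points.

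Let $u=c_32^{-\Lambda t^*}$. An array with one entry $\pm u$ in each group has $X_\alpha$-norm

$$u2^{-\sum_kd_k/\pi_{\alpha k}}\le Cc_32^{-\langle s^\alpha,j\rangle}.$$

Moreover $u\le Cc_3M\sigma_j$, and in both cases $M\le C\sqrt{\log2n}$. For small $c_3$, Lemma 4 applies. It bounds $R_\varepsilon^*$ below by a multiple of $u2^{-|d|/p}\asymp2^{-\rho\Lambda}$.

*An oracle inequality.* Fix a block and drop the index $j$ from $c$, $\hat c$, $\zeta$ and $\operatorname{pen}$. Let $\Omega$ be the event that, in every row of every direction and for every $l$, the $l$th largest $|\zeta|$ is at most $\delta\sigma_j\tau(l)$.

A signed sum of $l$ entries of $\zeta$ has variance at most $l\sigma_j^2$. For a given row and a given $l$, the probability of failure is therefore at most

$$(2en/l)^l\exp\{-l\delta^2\tau(l)^2/2\}\le\exp(-\delta^2L_j/2).$$

Thus $\mathbb P(\Omega^c)\le m2^{|j|}\exp(-\delta^2L_j/2)$. The error in the block is always at most $\|c\|_p+\|\zeta\|_p$. By the Cauchy–Schwarz inequality and the choice of $\delta$, the event $\Omega^c$ contributes at most $C2^{-L_j}$ to the risk.

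On $\Omega$, every set $E$ satisfies $\sum_E|\zeta|^p\le4^{-p}\operatorname{pen}(E)$. Minimality of $\hat E$ gives

$$\begin{aligned}\sum_{E\setminus\hat E}|\hat c|^p+\operatorname{pen}(\hat E)&\le\sum_{\hat E\setminus E}|\hat c|^p+\operatorname{pen}(E)\\&\le2^{p-1}\sum_{E^c}|c|^p+\tfrac14\operatorname{pen}(\hat E)+\operatorname{pen}(E).\end{aligned}$$

The loss equals $\sum_{\hat E}|\zeta|^p+\sum_{\hat E^c}|c|^p$, and $|c|^p\le2^{p-1}(|\hat c|^p+|\zeta|^p)$ on $E\setminus\hat E$. Consequently, on $\Omega$,

$$\|\hat c\mathbb 1_{\hat E}-c\|_p\le C\min_E\Big\{\|c\mathbb 1_{E^c}\|_p+\big(2^{-|j|}\operatorname{pen}(E)\big)^{1/p}\Big\}.\tag{14}$$

*Decomposition of a block.* Let $C_0$ be the constant of Lemma 1(ii). Split the support of $c$ into pieces as follows.

1. Classify the points by the integer $t$ for which $C_02^{-t}\le|c|<C_02^{1-t}$.
2. Within each class, classify the rows in direction 1 by the integer $d_1$ for which they contain between $2^{j_1-d_1}$ and $2^{j_1-d_1+1}-1$ points of the class.
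3. Within each resulting class, classify the $(x_1,x_2)$-planes in the same way, by the number of rows of the class that they contain. This defines $d_2$. Continue up to $d_m$.

Each step preserves the earlier counts. The piece with label $z=(t,j,d)$ has at most $2^{m+|j|-|d|}$ points. If it is nonempty, then

$$C_02^{-t-\sum_kd_k/\pi_{\alpha k}}\le\|c\|_{X_\alpha}\le C_02^{-\langle s^\alpha,j\rangle}.$$

So $z$ satisfies all the constraints in (7), except possibly the last.

For $1\le q\le n$ one has

$$\sum_{l\le q}\ln^{p/2}(en/l)\le Cq\ln^{p/2}(en/q),\qquad\sum_{l\le q}l^{-p/2}\le2\sqrt q .$$

Use direction 1 in the penalty. Leaving a piece out of $E$ costs at most $C2^{-t-|d|/p}$ in (14). Including it costs at most $C\mu(z)\sigma_j2^{-|d|/p}$, where

$$\mu(z)=\sqrt{1+d_1}+\sqrt{L_j}\,2^{-(j_1-d_1)/(2p)}.$$

These costs can be added, since $P$ is concave and hence subadditive.

Put $z^+=(\max\{t,\Lambda-\langle a,j\rangle\},j,d)$. Choose the cheaper option for each piece and sum over the blocks, using (11) for $|j|>L^2$. This gives

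$$R_\varepsilon(\hat f_P)\le C\varepsilon+C\sum_z\{1+\mu(z)/M\}\,2^{-\Phi(z^+)},\tag{15}$$

where $z$ runs over the integer points that satisfy all the constraints in (7) but the last.

*Summation.* Let $z^*$ be the solution of (7) and put $r=\|z-\Lambda z^*\|_1$. The point $z^+/\Lambda$ is feasible. A linear function with a unique minimiser on a polyhedron grows at least linearly away from it, so

$$\Phi(z^+)\ge\rho\Lambda+c_4\|z^+-\Lambda z^*\|_1.$$

Some smoothness constraint is tight at $z^*$, since otherwise one could decrease $t^*$ and increase $j_1^*$. That constraint gives $t\ge\Lambda t^*-C\|(j,d)-\Lambda(j^*,d^*)\|_1$. Also, $t$ is at most the first coordinate of $z^+$. Hence $r\le C\|z^+-\Lambda z^*\|_1$, and

$$\Phi(z^+)\ge\rho\Lambda+c_5r.$$

Next, $\mu(z)\le CM(1+r)$. Note first that $L_j\le CL+r$ and $\mu(z)\le C\sqrt{L_j}$. This settles the case $M=\sqrt L$.

If $d_1^*=0$, then $d_1\le r$, and there are two possibilities. If $r\ge\Lambda j_1^*/2$, then $L_j\le Cr$. Otherwise $j_1-d_1\ge\Lambda j_1^*/2$ and $L_j\le CL$, so the second term of $\mu(z)$ is bounded.

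The sum in (15) is therefore at most

$$C2^{-\rho\Lambda}\sum_{z\in\mathbb Z^{2m+1}}(1+r)2^{-c_5r}\le C2^{-\rho\Lambda}.\qquad∎$$

*Proof of Corollary 3.* Let $F(\varrho)$ be the right-hand side of (8) minus the left-hand side, evaluated at $\varrho$. The function $F$ is concave, $F(0)>0$ by (4), and $F(1)<0$. It therefore has a unique root $\varrho\in(0,1)$.

At a solution of (7) every smoothness constraint is tight. Otherwise one could increase some $j_i$ and then scale the point down. So $s_ij_i=T:=t+\sum_kd_k/\pi_k>0$ for all $i$. At any point where these equalities hold,

$$\Phi-\varrho\Psi=T\Big(1-\varrho-\varrho\sum_k\frac{a_k}{s_k}\Big)-\sum_kd_k\Big(\frac{1-\varrho}{\pi_k}-\frac1p\Big)\ge TF(\varrho)=0 .$$

Equality holds when $d_k=j_k$ for $\pi_k<p(1-\varrho)$ and $d_k=0$ otherwise. At such a point $\Psi=\Phi/\varrho>0$ by Assumption A, so it can be scaled to have $\Psi=1$. Hence $\rho=\varrho$. If no $\pi_k$ equals $p(1-\rho)$, this is the only case of equality, and Theorem 3 applies. ∎

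### 6.5. Auxiliary results

**Lemma 1.** *Let $X$ be a mixed norm.*

*(i) $\|c_j(f)\|_X\le C\|f\|_X$ and $\|W_jc\|_X\le C\|c\|_X$.*

*(ii) If $f\in H^s_X$, then $\|c_j(f)\|_X\le C_02^{-\langle s,j\rangle}$.*

*(iii) If $\|c\|_X\le c_02^{-\langle s,j\rangle}$, then $W_jc\in H^s_X$.*

*Proof.* Let $\varphi_{j,\lambda}$ be a tensor product of constants and periodised dilates of fixed Schwartz functions, normalised like $\psi_{j,\lambda}$. For $x$ in the cell $\lambda$,

$$2^{|j|/2}|\varphi_{j,\lambda}(y)|\le K_j(x-y):=C\prod_k2^{j_k}\big(1+2^{j_k}|x_k-y_k|\big)^{-2},$$

with distances taken on the circle. Also $\|K_j\|_1\le C$. Thus $|c_j(f)|\le K_j*|f|$ and $|W_jc|\le K_j*|c|$. Minkowski's inequality and translation invariance give (i). The same bounds hold with $\varphi$ in place of $\psi$.

The function $(e^{-\pi i\omega}-1)^r$ has no zero on $1/3\le|\omega|\le4/3$. Hence the Meyer wavelet is the $r$th difference, of step $-1/2$, of a Schwartz function. In each direction $k$ with $s_k>0$ and $j_k\ge1$, move this difference onto $f$, where it has step $2^{-j_k-1}$. Applying (i) proves (ii).

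For (iii), apply (i) to derivatives of $W_jc$. This gives

$$\Big\|\prod_{k\in T}\Delta^r_{k,u_k}W_jc\Big\|_X\le C\|c\|_X\prod_{k\in T}\min\{1,(2^{j_k}|u_k|)^r\}\le C\|c\|_X2^{\langle s,j\rangle}\prod_{k\in T}|u_k|^{s_k}.\qquad∎$$

**Lemma 2.** *For a nonzero array $c$ on $\mathbb K_j$ and a mixed norm $X$,*

$$\log\|c\|_X=\max_Z\{\mathbb E\log|c(Z)|-D_X\}.$$

*Here $Z$ ranges over the random elements of $\{c\ne0\}$, and $D_X$ is computed from $j$ and the entropy function of $Z$.*

*Proof.* In one variable the claim is

$$\frac1\pi\log\Big(2^{-j}\sum_\lambda|c(\lambda)|^\pi\Big)=\max_Z\Big\{\mathbb E\log|c(Z)|-\frac{j-H(Z)}\pi\Big\}.$$

This is Jensen's inequality, with equality for the law proportional to $|c|^\pi$. For $\pi=\infty$, use a point mass at a maximum of $|c|$.

In general, apply this identity to the variable treated last. Then apply the induction hypothesis to each section, with the conditional law of the other variables. The resulting terms are $\{j_k-H(Z_k\mid Z_{O_k})\}/\pi_k$, and their sum is $D_X$. ∎

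**Lemma 3.** *Let $(j,h)$ be admissible, with $h$ an entropy function. There are integer vectors $j^N=Nj+o(N)$ and sets $E_N\subset\mathbb K_{j^N}$ such that, for every mixed norm $X$,*

$$\log\|\mathbb 1_{E_N}\|_X=-ND_X+o(N).$$

*Proof.* Let $Z$ have entropy function $h$. Choose laws $Q_N$ on the same alphabet that converge to the law of $Z$ and whose probabilities are multiples of $1/N$. Let $E_N$ be the set of sequences of length $N$ with empirical law $Q_N$. View it as a subset of the product of the $m$ coordinate sequence spaces.

Its projection $E_N^S$ on the coordinates in $S$ consists of all sequences whose empirical law is the $S$-marginal of $Q_N$. By Stirling's formula, $\#E_N^S=2^{Nh(S)+o(N)}$. Permutations of the $N$ positions act transitively on each $E_N^S$, so all fibres of $E_N^{S\cup\{k\}}\to E_N^S$ have the same size.

Put $j_k^N=\lceil\max\{Nj_k,\log\#E_N^{\{k\}}\}\rceil$, and embed $E_N^{\{k\}}$ in the $2^{j_k^N}$ indices of direction $k$. Integrating one variable at a time gives

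$$\|\mathbb 1_{E_N}\|_X=\prod_k\Big(2^{-j_k^N}\,\#E_N^{O_k\cup\{k\}}/\#E_N^{O_k}\Big)^{1/\pi_k},$$

and the claim follows. ∎

**Lemma 4.** *There is a $c_1>0$ with the following property. Let $G_1,\dots,G_q\subset\mathbb K_j$ be disjoint sets of $n$ points each, and let $0<u_l\le c_1\sigma_j\sqrt{\log2n}$. Suppose that every array $c$ with one entry $\pm u_l$ in each $G_l$, and zeros elsewhere, satisfies $\|c\|_{X_\alpha}\le c_12^{-\langle s^\alpha,j\rangle}$ for all $\alpha$. Then*

$$R_\varepsilon^*\ge C^{-1}\Big(2^{-|j|}\sum_lu_l^p\Big)^{1/p}.$$

*Proof.* By Lemma 1(iii), all the functions $W_jc$ belong to $\mathcal F$. Choose the positions and the signs independently and uniformly.

Conditionally on the other groups, there are $2n$ hypotheses for $G_l$. By (2), their pairwise Kullback–Leibler divergences are at most $Cu_l^2/\sigma_j^2$, which is at most $\frac18\ln2n$ for small $c_1$. Every test therefore errs with probability at least $1/4$, by Pinsker's inequality if $n=1$ and by Fano's inequality if $n\ge2$.

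The hypotheses are $u_l$-separated in the maximum norm on $G_l$. Hence, for any estimator $\hat f$,

$$\mathbb P\Big(\max_{G_l}|c_j(\hat f)-c|\ge u_l/2\Big)\ge1/4 .$$

Sum the $p$th powers over $l$ and apply Lemma 1(i). ∎
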